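# Where Does Online Harmonizing Gradient Descent Converge? A Sharp Threshold for Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Harmonizing Gradient Descent (OHGD) weights each class of a data stream by the gradient magnitude that the other class has accumulated. The weights steer the model and the model steers the weights, so convexity of the loss does not settle which classifier is learned. This paper asks whether the data distribution settles it. On i.i.d. streams, we prove that OHGD converges almost surely, and that its gradient imbalance tends to a solution of a square-root law, which need not be 1. We then determine, for smooth losses, exactly when the solution is guaranteed to be unique: the curvature spread of the loss times the norm spread of the instances must be at most $17+12\sqrt2$. Above this threshold, there is a stream with two mirror-image classes on which OHGD almost surely favors one class, selected by chance. For the hinge loss, the recall of the other class can be arbitrarily close to 0, while plain online gradient descent has both recalls arbitrarily close to 1.

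## 1 Introduction

Fault monitors and intrusion detectors must learn from streams in which the important class is rare. Online Gradient Descent (OGD) [Zinkevich, 2003] is fast enough for such streams, but it may neglect the rare class. The usual remedies are to resample the stream or to fix a cost for each class.

Zhou *et al.* [2023] proposed a remedy that needs neither a buffer nor preset costs. Their algorithm, OHGD, records the total length of the steps caused by each class, and gives more weight to the class that lags. Its aim is to drive the ratio of the two totals, the gradient imbalance, to 1.

This rule contains two opposing feedback loops. A class that receives more weight takes longer steps, which lowers its weight. But it is also fitted better, so its gradients shrink, which raises its weight. We therefore ask:

*Does the distribution of the stream determine what OHGD learns? In particular, are two classes that are mirror images of each other eventually treated alike?*

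Our contributions are as follows.

- *Limit.* OHGD converges almost surely. Its possible limits solve one scalar equation, in which the class ratio does not appear (Theorem 1).
- *Sharp threshold.* For every smooth loss, we give a necessary and sufficient condition for the limit to be deterministic on all streams with a given range of norms (Theorem 2). On unit-norm data, the exponential loss meets the condition and the logistic loss does not.
- *Loss of a class.* For the hinge loss, which OHGD was proposed with, we give an explicit symmetric stream on which OHGD almost surely misclassifies nearly all of one class (Theorem 3).

Section 2 reviews earlier work. Section 3 formulates the problem and proves the first two theorems. Section 4 treats the hinge loss, and Section 5 concludes.

## 2 Related Work

This section reviews gradient balancing and the probabilistic methods that we adapt.

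### 2.1 Balancing Gradients

Gradient statistics are used to weight classes in [Anand *et al.*, 1993] and [Tan *et al.*, 2021], and to weight tasks in [Chen *et al.*, 2018]. The closest analysis is that of Francazi *et al.* [2023], who normalize the mean gradient of each class. They prove convergence rates as long as the two class gradients are not opposite, and observe that every point where they are opposite is a fixed point. OHGD accumulates norms of individual gradients, and so it selects among such points. That selection is our subject.

The existing theory of OHGD [Zhou *et al.*, 2023], and of a variant with squared norms [Zhou *et al.*, 2025], consists of regret statements that require a positive lower bound on the weights. Neither paper identifies the limiting model. We know of no earlier uniqueness criterion or symmetry-breaking theorem for this rule.

### 2.2 Urns and Stochastic Approximation

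If the model is frozen, the two totals evolve like a generalized Friedman urn [Athreya and Karlin, 1968], which explains the square root in our limit equation. Random limits and avoidance of unstable points are classical for nonlinear urns [Hill *et al.*, 1980], [Pemantle, 1990]. The separation into a fast and a slow variable follows [Borkar, 1997].

Lemmas 1–4 adapt these ideas. We prove them in full because the steps $1/\sqrt t$ are not square summable and the class ratio is estimated from the stream. The inequality behind Theorem 2(a) can also be obtained by combining the classical inequalities of Buzano and Kantorovich.

## 3 Methodology

We first state the algorithm, then define its equilibria, and finally analyze them.

### 3.1 Problem Formulation

The samples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ are i.i.d., with class probabilities $\pi_\pm>0$ and class ratio $\rho=\pi_-/\pi_+$. Put $\mathbf z=y\mathbf x$. Let $P_\pm$ be its law given $y=\pm1$, with expectation $\mathbb E_\pm$.

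A model $\mathbf w$ suffers the loss $\ell(\mathbf w\cdot\mathbf z)$. OHGD multiplies each gradient by the loss value, so its steps are governed by
$$a(m)=-\ell(m)\ell'(m).$$
For the hinge loss, $a(m)=(1-m)_+$.

Before round $t$, the algorithm holds a model $\mathbf w_t$, class counts $N_t^\pm$ and accumulated *responses* $R_t^\pm$. Initially $\mathbf w_1=\mathbf 0$ and $N_1^\pm=R_1^\pm=1$. Write
$$S_t=R_t^++R_t^-,\qquad q_t=R_t^-/S_t,\qquad \rho_t=N_t^-/N_t^+,\qquad \lambda_t=1/\sqrt t .$$
Set $c_t=2\rho_tq_t$ if $y_t=+1$, and $c_t=2(1-q_t)$ otherwise. The update is
$$\mathbf w_{t+1}=\Pi\big(\mathbf w_t+\lambda_tc_t\,a(\mathbf w_t\cdot\mathbf z_t)\,\mathbf z_t\big),\qquad
R^{y_t}_{t+1}=R^{y_t}_t+\lambda_tc_t\,a(\mathbf w_t\cdot\mathbf z_t)\|\mathbf z_t\|. \tag{1}$$
The count of class $y_t$ increases by one, and the other count and response are unchanged.

These are Eqs. 4, 6 and 7 of [Zhou *et al.*, 2023]. That paper assumes a bounded domain, which we enforce by the projection $\Pi$ onto $\mathcal W=\{\|\mathbf w\|\le D\}$. Its optional clipping of the weights is not applied. The gradient imbalance is $GI_t=R_t^-/R_t^+$.

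### 3.2 Harmonized Equilibria

For each class, define
$$\Phi_\pm(\mathbf w)=\tfrac12\mathbb E_\pm[\ell(\mathbf w\cdot\mathbf z)^2],\qquad A_\pm(\mathbf w)=\mathbb E_\pm[a(\mathbf w\cdot\mathbf z)\|\mathbf z\|].$$
Then $\nabla\Phi_\pm=-\mathbb E_\pm[a\,\mathbf z]$. For $q\in(0,1)$, let $\mathbf w(q)$ minimize $\Phi_q=q\Phi_++(1-q)\Phi_-$ over $\mathcal W$.

**Definition 1.** *An equilibrium is a zero $q\in(0,1)$ of*
$$G(q)=(1-q)^2A_-(\mathbf w(q))-q^2A_+(\mathbf w(q)).$$

**Definition 2.** *A loss is smooth if it is $C^4$ on $\mathbb R$ with $\ell>0$, $\ell'<0$ and $\ell''\ge0$. Put $k=-a'=\ell'^2+\ell\ell''$ and $h=k/a$, both positive. The curvature spread of the loss is*
$$\kappa=\sup h/\inf h\in[1,\infty].$$

**Definition 3.** *A mirror stream has $d=3$ and the following properties. The law $P_+$ has finite support containing $(0,0,\pm1)$, and is invariant under negating the third coordinate. The law $P_-$ is the image of $P_+$ under the reflection $J$ that negates the second coordinate.*

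On a mirror stream, $G(1-q)=-G(q)$. Thus $q=1/2$ is always an equilibrium, and it treats the two classes alike.

### 3.3 Theoretical Justification

We use two assumptions throughout.

**Assumption 1.** *The loss is smooth or is the hinge loss, and $0<\|\mathbf x\|\le1$.*

**Assumption 2.** *On $\mathcal W$, the function $\Phi_++\Phi_-$ is strongly convex and $A_\pm>0$.*

For a smooth loss, Assumption 2 holds automatically on the span of the data, which the iterates never leave. For the hinge loss we will verify it directly. It implies that $\mathbf w(q)$ is unique and locally Lipschitz, and that $G$ is positive near 0 and negative near 1.

Below, $\mathbb E_t$ conditions on the rounds before $t$, and $\Delta$ is the forward difference. The symbol $\zeta_t$ denotes a bounded variable with $\mathbb E_t\zeta_t=0$, which may change between formulas. We use the martingale strong law: a martingale whose increments have conditional variances $v_t$ converges almost surely on $\{\sum v_t<\infty\}$, and is $o(\log t)$ almost surely on $\{\sum v_t/\log^2t<\infty\}$.

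Put $b=2\pi_-$ and $\vartheta_t=\rho_t/\rho-1$. Hoeffding's inequality gives $\vartheta_t=O(t^{-2/5})$ almost surely. From Eq. 1,
$$\mathbb E_t\Delta R_t^+=b\lambda_t(1+\vartheta_t)q_tA_+(\mathbf w_t),\qquad \mathbb E_t\Delta R_t^-=b\lambda_t(1-q_t)A_-(\mathbf w_t). \tag{2}$$
Hence $S_t\asymp\sqrt t$ almost surely.

Also, $\Delta q_t=[(1-q_t)\Delta R_t^--q_t\Delta R_t^+]/S_{t+1}$. Put $\gamma_t=b\lambda_t/S_t$. Whenever $S_t\ge\sqrt t/K$ and $|\vartheta_t|\le t^{-1/3}$, it follows that
$$\Delta q_t=\gamma_t\big[(1-q_t)^2A_-(\mathbf w_t)-q_t^2A_+(\mathbf w_t)\big]+\zeta_t/t+O(t^{-4/3}), \tag{3}$$
with constants depending on $K$.

#### Convergence

**Lemma 1.** *Let $q_{t+1}=q_t+\gamma_tG_t+e_t$, where $G_t$ is bounded, $0\le\gamma_t\to0$, $\sum\gamma_t=\infty$, and $\sum e_t$ converges.*

*(a) Suppose that $G_t\ge c>0$ at all large $t$ for which $q_t$ lies in a fixed neighborhood of $p$. Then $p$ is not a limit point of $q_t$. The same holds with $G_t\le-c$.*

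*(b) If $G_t=G(q_t)$ and $q_t$ stays in a compact subset of $(0,1)$, then $q_t$ converges to a zero of $G$.*

*Proof.* The sequence $\tilde q_t=q_t+\sum_{i\ge t}e_i$ satisfies $\tilde q_t-q_t\to0$ and $\Delta\tilde q_t=\gamma_tG_t\to0$.

In (a), there is $\eta>0$ such that, at late times, $\tilde q_t$ rises by at least $c\gamma_t$ whenever $|\tilde q_t-p|\le\eta$. If it enters this interval, it leaves through the top and never returns below $p+\eta/2$. The other sign is symmetric.

In (b), the limit points form an interval, on which $G=0$ by (a). If this interval had an interior, then $\tilde q_t$ would stay constant after a sufficiently late visit to its middle third. This is a contradiction. □

Call time $t$ *$K$-regular* if $S_t\ge\sqrt t/K$, $\ 1/K\le q_t\le1-1/K$ and $|\vartheta_t|\le t^{-1/3}$. Define $e_t=\Delta q_t-\gamma_tG(q_t)$.

**Lemma 2.** *Start from any $K$-regular state at a sufficiently large time $n$, and let $\tau$ be the first later time that is not $K$-regular. Then:*

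*(a) $\mathbb E\sup_{n\le m<\tau}\big|\sum_{t=n}^me_t\big|\le Cn^{-1/4}$, with $C$ independent of $n$ and of the starting state.*

*(b) Almost surely on $\{\tau=\infty\}$, the series $\sum e_t$ converges and $\|\mathbf w_t-\mathbf w(q_t)\|=O(t^{-1/5})$.*

*Proof.* Let $d_t=\|\mathbf w_t-\mathbf w(q_t)\|^2$, and take $n\le t<\tau$. The mean step before projection is $-b\lambda_t\nabla\Phi_{q_t}(\mathbf w_t)+O(\lambda_t|\vartheta_t|)$. Strong convexity and optimality of $\mathbf w(q_t)$ give $\langle\nabla\Phi_{q_t}(\mathbf w_t),\mathbf w_t-\mathbf w(q_t)\rangle\ge cd_t$.

The projection is nonexpansive, $\vartheta_t^2\le\lambda_t$, and $\mathbf w(q_{t+1})-\mathbf w(q_t)=O(\lambda_t^2)$. Therefore, for some $\mu>0$,
$$d_{t+1}\le d_t-2\mu\lambda_td_t+C\lambda_t^2+\lambda_t\sqrt{d_t}\,\zeta_t .$$
Raise this to the power $j\in\{1,20\}$. Since $d_t$ is bounded, Taylor's formula and then Young's inequality give
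$$\mathbb E_td_{t+1}^j\le(1-2j\mu\lambda_t)d_t^j+C\sum_{i=1}^j\lambda_t^{2i}d_t^{j-i}\le(1-\mu\lambda_t)d_t^j+C'\lambda_t^{j+1}.$$
As $\lambda_t^j-\lambda_{t+1}^j=o(\lambda_t^{j+1})$, induction yields
$$\mathbb E[d_t^j\mathbf 1_{t<\tau}]\le C\lambda_t^j+Ce^{-2\mu(\sqrt t-\sqrt n)}. \tag{4}$$

By Eq. 3, $e_t=\zeta_t/t+O(t^{-4/3})+O(\sqrt{d_t}/t)$. Eq. 4 with $j=1$ gives $\mathbb E\sum_{n\le t<\tau}\sqrt{d_t}/t=O(n^{-1/4})$. With Doob's inequality for the martingale term, this proves (a) and the convergence in (b).

Eq. 4 with $j=20$ gives $\Pr(d_t>t^{-2/5},\,t<\tau)=O(t^{-2})$ as $t\to\infty$. The Borel–Cantelli lemma finishes (b). □

**Theorem 1 (Square-root law).** *Almost surely, $q_t$ converges to an equilibrium $q_\infty$, and $\|\mathbf w_t-\mathbf w(q_t)\|=O(t^{-1/5})$. In particular, $\mathbf w_t\to\mathbf w_\infty=\mathbf w(q_\infty)$ and*
$$GI_t\to\sqrt{A_-(\mathbf w_\infty)/A_+(\mathbf w_\infty)} .$$

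*Proof.* Almost surely $\gamma_t\asymp1/t$, and Eq. 3 eventually holds with error terms whose sum converges. Its bracket is uniformly positive for $q_t$ near 0 and uniformly negative for $q_t$ near 1. By Lemma 1(a), neither endpoint is a limit point.

So for some integers $K$ and $n$, every $t\ge n$ is $K$-regular. Apply Lemma 2(b) to each of the countably many pairs $(K,n)$, and then Lemma 1(b). The formula for $GI_t=q_t/(1-q_t)$ restates $G(q_\infty)=0$. □

**Remarks.** The equilibria do not depend on $\rho$. There is also a case in which the harmonizing factor is inert. If $\|\mathbf x\|=1$ and one feature is a nonzero constant, stationarity in that coordinate gives $qA_+=(1-q)A_-$. Every equilibrium whose model is interior to $\mathcal W$ then has $q=1/2$.

#### Symmetry breaking

On a mirror stream, let $\mathbf w^*=\mathbf w(1/2)$ and $A=A_\pm(\mathbf w^*)$. Let $s$ denote the second coordinate of $\mathbf z$. With $a$ and $k=-a'$ evaluated at $\mathbf w^*\cdot\mathbf z$, define the *gain*
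$$\Gamma=\frac{\mathbb E_+[as]\;\mathbb E_+[k\|\mathbf z\|s]}{A\;\mathbb E_+[ks^2]}. \tag{5}$$

**Lemma 3.** *Consider a mirror stream such that:*

1. *$\mathbf w^*$ is interior to $\mathcal W$, and $a$ is $C^3$ near every margin $\mathbf w^*\cdot\mathbf z$;*
2. *$P_+$ has two atoms with $as=0$ and different values of $a\|\mathbf z\|$;*
3. *$\Gamma>2$.*

*Then $\Pr(q_\infty=1/2)=0$.*

*Proof.* We work on the event $\{q_\infty=1/2\}$, and show that $|R_t^--R_t^+|$, after a correction, would grow faster than $\sqrt t$.

By symmetry, $\mathbf w^*$ lies on the first axis, and the Hessian of $\Phi_{1/2}$ there is a positive diagonal matrix $H=\mathrm{diag}(H_1,H_2,H_3)$. Write $\boldsymbol\delta=\mathbf w_t-\mathbf w^*=(\delta_1,\delta_2,\delta_3)$ and $p=q_t-1/2$. The projection is eventually inactive. Theorem 1 and Eq. 2 give
$$\|\boldsymbol\delta\|=O(|p|+t^{-1/5}),\qquad S_t\sim2bA\sqrt t .$$
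Consequently,
$$\|\boldsymbol\delta\|^3+\|\boldsymbol\delta\||p|+|\vartheta_t|(\|\boldsymbol\delta\|+|p|)=o(|p|)+O(t^{-3/5}).$$
We write $\mathrm{rem}$ for any quantity of this size.

*Step 1: removing the model.* Let
$$\xi=\frac{\mathbb E_+[k\|\mathbf z\|s]}{\mathbb E_+[ks^2]},\qquad U(\mathbf w)=\mathbb E_+\big[a(\mathbf w\cdot\mathbf z)(\xi s-\|\mathbf z\|)\big].$$
Then $\partial_2U(\mathbf w^*)=0$, the function $U$ is even in the third coordinate, and $U^*:=U(\mathbf w^*)=A(\Gamma-1)$. Hence $\frac12[U(\mathbf w_t)-U(J\mathbf w_t)]=C_1\delta_1\delta_2+O(\|\boldsymbol\delta\|^3)$ for a constant $C_1$. By Eq. 1,
$$\begin{aligned}\mathbb E_t\Delta(R_t^--R_t^++\xi\delta_2)&=b\lambda_t\big[(1+\vartheta_t)q_tU(\mathbf w_t)-(1-q_t)U(J\mathbf w_t)\big]\\&=b\lambda_t\big[C_1\delta_1\delta_2+2U^*p+\tfrac12U^*\vartheta_t+\mathrm{rem}\big].\end{aligned}$$
Next, $\mathbb E_t\Delta\boldsymbol\delta=b\lambda_t[-H\boldsymbol\delta+O(\|\boldsymbol\delta\|^2+|p|+|\vartheta_t|)]$. So, for a constant $C_2$,
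$$\mathbb E_t\Delta(\delta_1\delta_2)=-b\lambda_t\big[(H_1+H_2)\delta_1\delta_2+\mathrm{rem}\big]+(C_2+o(1))/t .$$
Put
$$Y_t=R_t^--R_t^++\xi\delta_2+\frac{C_1\delta_1\delta_2}{H_1+H_2},\qquad\beta=\frac{\Gamma-1}2>\frac12 .$$
Since $p=(R_t^--R_t^+)/(2S_t)$, we obtain, for a constant $C_3$,
$$t\,\mathbb E_t\Delta Y_t=(\beta+o(1))Y_t+\tfrac12bU^*\sqrt t\,\vartheta_t+C_3+o(1).$$

*Step 2: removing the estimated ratio.* Let $\chi_t=\mathbf 1_{y_t=-1}/\pi_--\mathbf 1_{y_t=+1}/\pi_+$ and $Z_t=t^{-1/2}\sum_{i<t}\chi_i$. Then $\sqrt t\,\vartheta_t=Z_t+o(1)$ and $t\,\mathbb E_t\Delta Z_t=-(\frac12+o(1))Z_t$. Therefore
$$X_t=Y_t+\frac{bU^*}{2\beta+1}Z_t+\frac{C_3}\beta\quad\text{satisfies}\quad t\,\mathbb E_t\Delta X_t=\beta X_t+o(1+|X_t|+|Z_t|). \tag{6}$$
Summing the identity $\Delta(Z_t^2)=(\chi_t^2-Z_t^2+2\sqrt t\,Z_t\chi_t)/(t+1)$ and applying the martingale strong law shows that
$$\sum_{t\le T}Z_t^2/t=O(\log T). \tag{7}$$

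Finally, $\sqrt t\,\Delta X_t$ equals a fixed function of $(y_t,\mathbf z_t)$ plus a term that is $o(1)$ uniformly over the atoms. On the positive class, this function is $\rho\,a\,(\xi s-\|\mathbf z\|)$ plus a constant. By hypothesis 2, it is not identically zero. Thus $t\,\mathbb E_t(\Delta X_t)^2\to\Omega$ for a constant $\Omega>0$.

*Step 3: growth.* Let $\Lambda(x)=\frac12\log(\Omega/\beta+x^2)$ and $\theta=x^2/(\Omega/\beta+x^2)$. Then
$$\Psi(x):=\beta x\Lambda'(x)+\tfrac12\Omega\Lambda''(x)=\beta\big(\tfrac12-\tfrac\theta2+\theta^2\big)\ge\tfrac7{16}\beta,$$
and $\Psi(x)\to\beta$ as $|x|\to\infty$. The functions $\Lambda'$, $x\Lambda'$, $\Lambda''$ and $\Lambda'''$ are bounded. Taylor's formula, Eqs. 6–7 and the martingale strong law give
$$\Lambda(X_T)=\sum_{t<T}\Psi(X_t)/t+o(\log T).$$
The lower bound on $\Psi$ forces $|X_T|\to\infty$, and then $\Lambda(X_T)=(\beta+o(1))\log T$. But $X_T=O(\sqrt T)$ and $\beta>1/2$. So the event has probability zero. □

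**Lemma 4.** *Under the hypotheses of Lemma 3, both $q_\infty>1/2$ and $q_\infty<1/2$ have positive probability.*

*Proof.* The factor $\rho_t$ acts on only one class, so the process itself is not symmetric. We treat $q_\infty>1/2$ by an argument that applies equally with the classes exchanged.

Implicit differentiation gives $\mathbf w'(1/2)=(0,\,2\mathbb E_+[as]/\mathbb E_+[ks^2],\,0)$. Hence $G'(1/2)=A(\Gamma-2)>0$.

*Reaching one side.* Choose an atom $\mathbf z^0$ of $P_+$ whose projection $\bar{\mathbf z}$ on the first two coordinates is nonzero. Let $M_+$ be uniform on $\mathbf z^0$ and its reflection in the third coordinate, and let $M_-$ be uniform on $(0,0,\pm1)$. Consider the auxiliary stream with the same priors and class laws $(1-\eta)M_\pm+\eta P_\pm$. It has the same supports and satisfies Assumption 2, and its models $\mathbf w(q)$ have third coordinate zero.

For small $\eta>0$, all its equilibria exceed $1/2$. Otherwise, letting $\eta\to0$ along a subsequence produces $\bar q\le1/2$ and $\bar{\mathbf w}$ with
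$$(1-\bar q)^2a(0)=\bar q^2a(\bar{\mathbf w}\cdot\bar{\mathbf z})\|\mathbf z^0\|.$$
Then $\bar q>0$, so $\bar{\mathbf w}$ minimizes $\ell(\mathbf w\cdot\bar{\mathbf z})$ over the planar disc of radius $D$. This gives $a(\bar{\mathbf w}\cdot\bar{\mathbf z})<a(0)$, which contradicts the display.

By Theorem 1, we can fix a path of the auxiliary stream on which $q_t\to q'\in(1/2,1)$, $S_t\asymp\sqrt t$ and $|N_t^+-\pi_+t|=O(t^{3/5})$. Each finite prefix of this path has positive probability under the original stream.

*Staying there.* Choose $1/2<p_1<p_2<q'<p_3<p_4<1$ with $G>0$ on $[p_1,p_2]$ and $G<0$ on $[p_3,p_4]$. Fix a large $K$. Follow the fixed path until time $n$, and then continue with the original stream. With probability tending to 1 as $n\to\infty$:

- $|\vartheta_t|\le t^{-1/3}$ for all $t\ge n$, by Hoeffding's inequality;
- $S_t\ge\sqrt t/K$ for all $t\ge n$, by Eq. 2 and Azuma's inequality;
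- $|\sum_{t=n}^me_t|\le n^{-1/8}$ for all $m<\tau$, by Lemma 2(a).

To leave $[p_1,p_4]$ by time $\tau$, the sequence $q_t$ must cross $[p_1,p_2]$ or $[p_3,p_4]$ against its drift, in steps of size $O(1/n)$. For large $n$, the third condition forbids this. Hence $\tau=\infty$ and $q_\infty\ge p_1$. □

#### The threshold

**Theorem 2 (Sharp threshold).** *Let $\ell$ be a smooth loss with curvature spread $\kappa$, and let $\nu\ge1$.*

*(a) Suppose $\nu\kappa\le17+12\sqrt2$. Then every stream with $1/\nu\le\|\mathbf x\|\le1$ has exactly one equilibrium, for every dimension and radius. The limit of OHGD is deterministic.*

*(b) Suppose $\nu\kappa>17+12\sqrt2$. Then there is a mirror stream with $1/\nu\le\|\mathbf x\|\le1$ on which the limit model is random, for every class ratio and every sufficiently large radius. Almost surely $\lim GI_t\ne1$, and each side of 1 has positive probability.*

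*Proof of (a).* At an equilibrium, $(q,1-q)$ is proportional to $(A_+^{-1/2},A_-^{-1/2})$. So the model $\mathbf w=\mathbf w(q)$ determines $q$, and
$$\langle F(\mathbf w),\mathbf w'-\mathbf w\rangle\ge0\quad\text{for all }\mathbf w'\in\mathcal W,\qquad F=\frac{\nabla\Phi_+}{\sqrt{A_+}}+\frac{\nabla\Phi_-}{\sqrt{A_-}}.$$
Two equilibria would give models $\mathbf w\ne\mathbf w'$ with $\langle F(\mathbf w')-F(\mathbf w),\mathbf w'-\mathbf w\rangle\le0$. We show that this inner product is positive.

Fix one class, with law $P$, and put $s=(\mathbf w'-\mathbf w)\cdot\mathbf z$. Evaluate $a$, $k$, $h$ and the class mean $A=\mathbb E[a\|\mathbf z\|]$ at $\mathbf w+\theta(\mathbf w'-\mathbf w)$, for $\theta\in[0,1]$. The class contributes $\psi(1)-\psi(0)$, where $\psi(\theta)=-\mathbb E[as]/\sqrt A$.

Since $17+12\sqrt2=(3+2\sqrt2)/(3-2\sqrt2)$, we can choose a constant $C$ such that
$$g=\frac C{h\|\mathbf z\|}\in[3-2\sqrt2,\ 3+2\sqrt2],\qquad\text{that is,}\qquad(1+g)^2\le8g .$$
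Put $f=hs$, and let $Q$ be the probability measure $dQ=a\|\mathbf z\|\,dP/A$. Then
$$\mathbb E[ks^2]=\tfrac AC\,\mathbb E_Q[gf^2],\qquad\mathbb E[as]=\tfrac AC\,\mathbb E_Q[gf],\qquad\mathbb E[k\|\mathbf z\|s]=A\,\mathbb E_Q[f]. \tag{8}$$
Differentiating $\psi$ gives
$$\psi'=\frac{\sqrt A}C\Big(\mathbb E_Q[gf^2]-\tfrac12\mathbb E_Q[gf]\,\mathbb E_Q[f]\Big).$$
This is nonnegative, because
$$\mathbb E_Q[gf]\,\mathbb E_Q[f]\le\tfrac14\big(\mathbb E_Q[(1+g)f]\big)^2\le\tfrac14\mathbb E_Q[(1+g)^2f^2]\le2\,\mathbb E_Q[gf^2]. \tag{9}$$

For at least one class, $s$ is not almost surely zero. Suppose $\psi'\equiv0$ for that class, so that all of Eq. 9 is tight for every $\theta$.

- The second equality gives $(1+g)f=c(\theta)\ne0$ almost surely.
- The third gives $g\in\{3\pm2\sqrt2\}$. By continuity, almost every $\mathbf z$ keeps the same value of $g$ for all $\theta$.
- The first gives $\mathbb E_Q[(g-1)/(g+1)]=0$. So the two level sets of $g$ have equal $Q$-mass for all $\theta$.

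However, $\frac d{d\theta}\log a=-f=-c(\theta)/(1+g)$ differs between the two level sets. The ratio of their masses therefore changes with $\theta$, a contradiction. Thus $\psi(1)>\psi(0)$, which proves uniqueness. Existence and convergence follow from Theorem 1.

*Proof of (b).* Choose margins $m_1,m_2$ with $m_1+\nu m_2\ne0$ and
$$\sigma:=\sqrt{\nu h(m_1)/h(m_2)}>3+2\sqrt2 .$$
For small $\eta>0$, put $m_3=-(1-\eta)(m_1+\nu m_2)/\eta$ and take four groups of points:

| $i$ | margin $m_i$ | $s_i$ | norm $n_i$ | $Q_i$ |
|---|---|---|---|---|
| 1 | $m_1$ | $\sigma/[(1+\sigma)h(m_1)]$ | $1$ | $(1-\eta)/2$ |
| 2 | $m_2$ | $1/[(1+\sigma)h(m_2)]$ | $1/\nu$ | $(1-\eta)/2$ |
| 3 | $m_3$ | $0$ | $1$ | $\eta/2$ |
| 4 | $0$ | $0$ | $1$ | $\eta/2$ |

Under $P_+$, give group $i$ a mass proportional to $Q_i/(a(m_i)n_i)$. Split it equally between the two points
$$\Big(\frac{m_i}B,\ \frac{s_i}B,\ \pm\sqrt{n_i^2-\frac{m_i^2+s_i^2}{B^2}}\Big), \tag{10}$$
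where $B$ is large enough for the roots to be real. Let $P_-$ be the mirror image. The data span $\mathbb R^3$.

Since $\sum_iQ_im_i/n_i=0$, the gradient of $\Phi_{1/2}$ vanishes at $(B,0,0)$. This point is therefore $\mathbf w^*$ whenever $D>B$.

Now apply Eq. 8 with $s=s_i$, noting that $\Gamma$ is unchanged by rescaling $s$. We may take $g_1=1/\sigma$ and $g_2=\sigma$. Then $f_i=1/(1+g_i)$ for $i=1,2$, and $f_3=f_4=0$. Hence
$$\Gamma=\frac{\mathbb E_Q[gf]\,\mathbb E_Q[f]}{\mathbb E_Q[gf^2]}=(1-\eta)\frac{(1+\sigma)^2}{4\sigma},$$
which exceeds 2 for small $\eta$. Groups 3 and 4 supply hypothesis 2 of Lemma 3, because $a(m_3)\ne a(0)$. Lemmas 3 and 4 give the claims about $GI_t$. The limit model determines $\lim GI_t$, so it is random too. □

**Remarks.** The exponential loss has $h\equiv2$. For it, uniqueness is guaranteed exactly when the instance norms vary by a factor of at most $17+12\sqrt2\approx33.97$.

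For the logistic loss, $h=1-p-p/\log(1-p)$ with $p=1/(1+e^m)$. This tends to 0 as $m\to-\infty$, so $\kappa=\infty$, and symmetry can break even on unit-norm data. Part (a) uses only margins in $[-D,D]$, and $1/16.1<h<2$ on $[-16,16]$. Hence a radius $D\le16$ restores uniqueness on such data.

## 4 Results for the Hinge Loss

Theorem 2 does not say how much the disfavored class loses. This section shows that, with the hinge loss, it can lose almost everything. The comparison is proved, not simulated.

### 4.1 Settings

**Stream.** Fix $\varepsilon\in(0,1)$. Put $\eta=\varepsilon/100$ and $\omega=L^{-5/2}$, where $L$ is large. We use the mirror stream built by Eq. 10, with $B=2L$ and all norms equal to 1, from the groups below.

For a model $(w_1,w_2,0)$, write $u=(w_1+w_2)/B$ and $v=(w_1-w_2)/B$. The masses are listed before normalization.

| Group | $(m_i,s_i)$ | Mass | Margin, class $+1$ | Margin, class $-1$ |
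|---|---|---|---|---|
| bulk | $(4,4)$ | $1$ | $4u$ | $4v$ |
| edge | $(3,1)$ | $\varepsilon$ | $2u+v$ | $u+2v$ |
| outlier | $(-L(1+\eta),\,L(1-\eta))$ | $\omega$ | $-L(\eta u+v)$ | $-L(u+\eta v)$ |
| neutral | $(0,0)$ | $\omega$ | $0$ | $0$ |

**Metric.** The online recall of a class at time $T$ is the fraction of its rounds $t\le T$ in which $\mathbf w_t\cdot\mathbf z_t>0$.

### 4.2 Performance Comparison

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and any class ratio, including $\rho=1$. For all sufficiently large $L$, and then all sufficiently large $D$, the following hold for the hinge loss.*

*(a) Almost surely, projected OGD with steps $1/\sqrt t$ eventually has both recalls at least $1-\varepsilon$. The model $\mathbf w(1/2)$ also has both recalls at least $1-\varepsilon$.*

*(b) Almost surely, OHGD eventually has recall at most $\varepsilon$ on one class, and $\lim GI_t\notin[\varepsilon,1/\varepsilon]$. Each class is the one lost with positive probability.*

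*Proof. Step 1: Assumption 2.* The neutral points give $A_\pm>0$ everywhere.

For every $(u,v)$, two of the six non-neutral margins in the table are nonpositive:

- If $u,v\le0$, take the two bulks.
- If $u,v\ge0$, take the two outliers.
- If $v<0<u$, take the negative bulk, together with the negative edge when $u+2v\le0$ and the negative outlier otherwise. The remaining case is symmetric.

The six planar vectors are pairwise linearly independent. Whatever the third coordinate of $\mathbf w$, each of the two chosen groups has a point with nonpositive margin, and so does the neutral group. These three points span $\mathbb R^3$ and lie in the quadratic part of $\ell^2$. There are finitely many such triples, so $\Phi_++\Phi_-$ is strongly convex on $\mathbb R^3$.

The model $\mathbf w^\circ$ with $(u,v)=(1,-1/2)$ minimizes $\Phi_+$. For $q\ge1/2$, the unconstrained minimizer of $\Phi_q$ therefore has $\Phi_++\Phi_-\le(\Phi_++\Phi_-)(\mathbf w^\circ)$. By symmetry, these minimizers are bounded uniformly over $q\in(0,1)$. For large $D$, every $\mathbf w(q)$ is thus interior. Its third coordinate is zero by symmetry.

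*Step 2: the equations.* Put $r=q/(1-q)$ and
$$\begin{aligned}b_+&=r(1-4u)_+,& e_+&=r\varepsilon(1-2u-v)_+,& o_+&=r\omega L\big(1+L(\eta u+v)\big)_+,\\ b_-&=(1-4v)_+,& e_-&=\varepsilon(1-u-2v)_+,& o_-&=\omega L\big(1+L(u+\eta v)\big)_+ .\end{aligned}$$
The model $\mathbf w(q)$ is characterized by
$$4b_++2e_++e_-=\eta o_++o_-, \tag{11}$$
$$4b_-+e_++2e_-=o_++\eta o_- . \tag{12}$$
The equilibrium condition $r^2A_+=A_-$ reads
$$r\,(b_++e_++o_+/L+r\omega)=b_-+e_-+o_-/L+\omega . \tag{13}$$

*Step 3: the symmetric equilibrium is unstable.* For $r=1$, the solution has $u=v=1/3-O(L^{-1/2})$ and $b_\pm=0$. Writing $o=o_\pm$ and $e=e_\pm$, it satisfies $e=(1+\eta)o/3>0$.

The bulk margins exceed 1, the edge margins lie in $(0,1)$, and the other margins are nonpositive. This proves the claim about $\mathbf w(1/2)$ in (a), and shows that $a$ is affine near every margin. A bulk point and a neutral point supply hypothesis 2 of Lemma 3. Since $\omega\le o/L$, Eq. 5 gives
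$$\Gamma=\frac{[e+(1-\eta)o]\,[\varepsilon+\omega L(1-\eta)]}{[e+o/L+\omega]\,[\varepsilon+\omega L^2(1-\eta)^2]}\ \xrightarrow{L\to\infty}\ 1+\frac{3(1-\eta)}{1+\eta}>2 .$$
So Lemmas 3 and 4 apply.

*Step 4: every equilibrium with $r>1$ has $v<0$.* Suppose instead that $v\ge0$. Subtracting Eq. 12 from Eq. 11 gives
$$4(b_+-b_-)+(e_+-e_-)+(1-\eta)(o_+-o_-)=0 .$$
If $u\le v$, each of $b_+,e_+,o_+$ is at least $r$ times its counterpart, so all six quantities vanish. This is impossible, since $b_\pm=0$ implies $o_\pm>0$.

Hence $u>v\ge0$. The right side of Eq. 11 is then positive, which forces $u<1$. It follows that
$$\omega L\le o_-\le3L^{-1/2}\le\eta .$$
Subtracting $\eta$ times Eq. 12 from Eq. 11 gives $(1-2\eta)e_-\le4\eta b_-+o_-\le5\eta$. Therefore $u+2v>0.94$. In particular, $u>1/4$ and $b_+=0$.

*Case $e_+=0$.* Eq. 12 gives $o_+\le4b_-+2e_-\le6$. The right side of Eq. 13 is at least $o_+/4$. Its left side is at most $2ro_+/L$, because $r\omega\le o_+/L$. So $r\ge L/8$, and
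$$o_+\ge r\omega L^2\eta u\ge\eta\sqrt L/32 .$$
This exceeds 6 for large $L$, a contradiction.

*Case $e_+>0$.* Now $2u+v<1$, so $3v=2(u+2v)-(2u+v)>0.88$ and $b_-=0$. Put
$$\theta=\frac{o_+}{o_-}=r\,\frac{1+L(\eta u+v)}{1+L(u+\eta v)}\in[r/4,\,r].$$
Solving Eqs. 11–12 gives
$$3e_+=o_-[(2-\eta)-(1-2\eta)\theta],\qquad3e_-=o_-[(2-\eta)\theta-(1-2\eta)].$$
Positivity of $e_+$ implies $\theta<3$, and so $r<12$. Both edge margins are below 1, so
$$\varepsilon(u-v)=e_--e_+/r=(e_--e_+)+e_+(r-1)/r\le2(r-1)o_- .$$
Consequently $r-\theta\le r(u-v)/u\le96(r-1)o_-/\varepsilon$. As $o_-\le3L^{-1/2}$, for large $L$ we get
$$3(e_--re_+)=o_-\big[(1-2\eta)(r\theta-1)-(2-\eta)(r-\theta)\big]\ge\tfrac12(r^2-1)\,o_- .$$
On the other hand, Eq. 13 gives
$$e_--re_+=(r\theta-1)o_-/L+(r^2-1)\omega\le2(r^2-1)\,o_-/L .$$
These bounds are incompatible for large $L$. This completes Step 4.

*Step 5: proof of (b).* By Theorem 1 and Lemma 3, OHGD converges to an equilibrium with $r\ne1$. By Lemma 4, both sides of 1 occur with positive probability. The equilibria on the two sides are mirror images, so take $r>1$.

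By Step 4, every negative bulk point is eventually misclassified. The upper limit of the negative recall is thus at most $(\varepsilon+2\omega)/(1+\varepsilon+2\omega)$, which is below $\varepsilon$ for large $L$.

With unnormalized masses, $2\Phi_-\ge1$ at the limit, while $2\Phi_\pm\le L^{-1/2}$ at $u=v=1/3$. Optimality gives $1\le(r+1)L^{-1/2}$. Hence $r\ge\sqrt L-1>1/\varepsilon$.

*Step 6: proof of (a).* Projected OGD has $O(\sqrt T)$ regret against each fixed model in $\mathcal W$, for convex losses with bounded subgradients [Zinkevich, 2003]. The model $u=v=1/3$ has expected hinge loss at most $\omega(L+2)$, and each mistake costs at least 1. By the law of large numbers, the upper limit of the error rate on either class is at most $\omega(L+2)/\min(\pi_+,\pi_-)$. This is below $\varepsilon$ for large $L$. □

**Remarks.** The model $\mathbf w(1/2)$ already includes the loss factor and the class-ratio factor of OHGD, and it classifies well. The failure is therefore caused by the harmonizing feedback.

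OHGD also has linear hinge regret on this stream. The bounds of [Zhou *et al.*, 2023] contain the reciprocal of the smallest weight, which is infinite once any round has zero loss. Theorem 3 shows that this factor cannot be removed for the unclipped algorithm.

## 5 Conclusion

On i.i.d. streams, OHGD converges to a cost-sensitive model whose cost solves a square-root law. For smooth losses, the distribution is guaranteed to determine that model exactly when $\nu\kappa\le17+12\sqrt2$. Beyond this threshold, chance can decide which class is favored, and with the hinge loss the other class can be almost entirely misclassified.

These results are asymptotic, and the counterexamples are constructed streams. They do not show how often or how quickly the effect appears on benchmark data. Finite-time estimates, clipped weights and the squared-norm variant remain to be studied.
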